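# Three-Variable Queries Need Superquadratic Work in Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

### The Calculus of Relations and Boolean Matrix Multiplication

**Abstract.** We study the work that a CRCW PRAM with logarithmic word size needs to evaluate a fixed bounded-variable sentence on a structure with $m$ tuples. Three-variable sentences translate into Tarski's calculus of relations, whose intermediate results have $O(m^2)$ tuples. If $\omega=2$, they can be evaluated sequentially in $m^{2+o(1)}$ time. We prove, without any hypothesis, that constant-time evaluation cannot reach this bound. A fixed three-variable primitive positive sentence over one binary relation needs work $m^{2+1/18}$, even in time $o(\log m/\log\log m)$. Two-variable sentences and sentences over unary signatures need only constant time and $O(m\log m)$ work, so we obtain a dichotomy. We also show that, in time $o(\log n/\log\log n)$, the Boolean product of two $n\times n$ matrices needs work $n^{2+1/18}$. For every fixed $0<\alpha\le1$, inner dimension $n^{\alpha}$ already forces work $n^{2+\Omega(\alpha/\log(2/\alpha))}$. All these lower bounds also hold for the number of wires of $\mathrm{AC}^0$ circuits.

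## 1 Introduction

A sentence of $k$-variable first-order logic ($\mathsf{FO}^k$) can be evaluated bottom-up in $O(m^k)$ time on a structure with $m$ tuples. Nakamura and Uezato [16] examined this bound for all fragments between primitive positive logic $\mathsf{PP}^k$ and $\mathsf{FO}^k$. They improved it in three cases. Unary signatures and two variables take linear time. Three variables take $m^{\omega+o(1)}$ time, through Tarski's calculus of relations ($\mathrm{CoR}$), where $\omega$ is the matrix multiplication exponent. Their lower bound for the remaining cases assumed a hypothesis that has since been refuted (see [1]). An exponent below $k$ is now known for every $k\ge2$ [13, 17].

The natural target is therefore the size of the intermediate results. For two variables this target is met. For three variables it is $m^2$, and the only operator of $\mathrm{CoR}$ that might cost more is composition:
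$$(R\,;S)(x,y)\;\equiv\;\exists z.\ R(x,z)\wedge S(z,y).$$
This is Boolean matrix multiplication, so the target is essentially met if $\omega=2$.

First-order queries can also be evaluated in *constant* time on a CRCW PRAM [10]. The relevant cost is then the *work*, the number of processors times the number of steps [12]. Bottom-up evaluation uses $O(m^k)$ work. The faster algorithms of [16] rely on exact counting and do not directly carry over.

**Main Question.** *Which fragments of $\mathsf{FO}^k$ can be evaluated in constant parallel time with $m^{2+o(1)}$ work? In particular, can the calculus of relations be evaluated at the cost of writing down its intermediate results?*

### 1.1 Our contribution

We answer this unconditionally for all fragments between $\mathsf{PP}^k$ and $\mathsf{FO}^k$. Throughout, machines have logarithmic word size.

**Theorem** (Main Dichotomy; see Theorem 4). *Fix $k\ge2$, a signature $\mathsf S$, and a class $\mathcal F$ with $\mathsf{PP}^k[\mathsf S]\subseteq\mathcal F\subseteq\mathsf{FO}^k[\mathsf S]$.*

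- *If $k=2$ or $\mathsf S$ is unary, every sentence of $\mathcal F$ can be evaluated in constant time with $O(m\log m)$ work.*
- *Otherwise, one fixed sentence of $\mathsf{PP}^3[\mathsf S]$ needs work $m^{2+1/18}$ in any time $o(\log m/\log\log m)$.*

There are three technical contributions.

- We construct three binary relations whose triangles cannot be isolated efficiently by conditions on only two of the three sides (Lemma 10). The construction uses the coordinates on which two random words agree.
- We turn this property into a work lower bound for machines with indirect addressing, concurrent writes and arbitrary word operations (Theorem 11).
- We deduce a superquadratic bound for Boolean matrix multiplication with *any* inner dimension $n^\alpha$, $0<\alpha\le1$ (Theorem 6). For $\alpha\le0.17$, this product takes $n^{2+o(1)}$ sequential time [7]. Fast rectangular matrix multiplication therefore has no constant-time counterpart, even for the Boolean product.

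The exponent $2+1/18$ is below the announced bound $\omega\le9/4$ [18]. We do not determine the optimal exponent, and we do not rule out $m^{9/4}$ work.

### 1.2 Related work

#### 1.2.1 Constant-depth lower bounds for fixed patterns

Rossman [22] proved that $k$-clique needs constant-depth circuits of size $\omega(n^{k/4})$. Amano [3] and Li, Razborov and Rossman [14] extended the method to other patterns. Recent work treats orthogonal vectors and hypercliques [4, 5]. We take from [22] the plan of planting a solution and examining the first intermediate value that depends on too much of it.

The exponent obtained in [14] is bounded by the branchwidth of the pattern. It is thus at most $2$ for the treewidth-$2$ patterns that correspond to $\mathsf{PP}^3$. To pass this value, we use a different input distribution and analyze the two operands of an operation separately.

#### 1.2.2 Lower bounds for matrix multiplication

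Cubic bounds are known for monotone circuits [20] and for depth-two circuits [11]. Das, Koucký and Saks [8] prove superquadratic bounds in combinatorial models based on unions of rows. For arbitrary constant depth, Raz and Shpilka [21] prove that the product over $\mathrm{GF}(2)$ needs slightly more than $n^2$ wires, even with arbitrary gates. To our knowledge, no bound $n^{2+\Omega(1)}$ was known for the Boolean product in non-monotone circuits of arbitrary constant depth.

Our gadget splits a dense bipartite graph into sparse induced subgraphs, in the spirit of Alon, Moitra and Sudakov [2]. Their pieces are matchings, which hashing finds easily. Ours must resist hashing. Proving such resistance by hypercontractivity is standard in near-neighbor lower bounds [15, 19]. The splitting of labels into blocks follows [16].

### 1.3 Organization

Section 2 fixes the model, and Section 3 states the results. Section 4 constructs the gadget. Section 5 proves the lower bounds, and Section 6 proves the upper bounds. Section 7 gives consequences and open problems.

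## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We follow the logical notation of [16]. The class $\mathsf{FO}^k[\mathsf S]$ consists of the first-order formulas over $\mathsf S$ with at most $k$ variables. Its fragment $\mathsf{PP}^k[\mathsf S]$ uses only atoms, $\wedge$ and $\exists$. The signature $(0,1)$ has a single binary symbol. Every term built from binary symbols by intersection $\cap$, composition $;$ and converse ${}^{\smile}$ is expressible in equality-free $\mathsf{PP}^3$.

A structure is given by duplicate-free lists of $m$ tuples in total, over a universe $[n]$ with $n=O(m)$. Sentences are fixed, and constants may depend on them.

**Machines.** *PRAM* means the following nonuniform priority CRCW PRAM. For an input of $N$ words, a word has $O(\log N)$ bits, and every word is the address of a memory cell. Cells outside the input initially contain zero. There are $P$ processors, each with a one-word state, and they run for $T$ steps.

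In a step, each processor first reads the cell selected by its state and updates its state. It then writes a value to a cell, with both determined by its new state. A fixed priority order resolves write conflicts. All these functions are arbitrary and may depend on the processor, the step and the input size. The *work* is $PT$.

A *circuit* has NOT gates and unbounded fan-in AND and OR gates. With one processor per wire, a PRAM simulates a circuit in time proportional to its depth.

We regard a run as a sequence of $2PT$ *operations*. Each step contributes its reads, followed by its writes in order of increasing priority, where later writes overwrite earlier ones. A *quantity* is the state of a given processor, or the content of a given cell, at a given point of this sequence. It is a function of the input.

**Proposition 1** (cf. [24]). *If $PT\le N^{O(1)}$, every bit of every quantity has a circuit of size $N^{O(1)}$ and depth $O(T)$.*

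*Proof.* Represent each word by the indicators of its $N^{O(1)}$ possible values. A read is a disjunction over states and cell contents. After any initial segment of the writes of a step, a cell holds the value of the last write to it in that segment, or its old value if there is none. Both rules have constant depth and polynomial size. ∎

A *$p$-random restriction* independently leaves each variable free with probability $p$ and otherwise sets it to a uniform bit.

**Proposition 2** ([23, 9]). *There is an absolute constant $c$ with the following property. If $f$ has a circuit of size $s\ge2$ and depth $\Delta$, then a $p$-random restriction of $f$ has decision-tree depth at least $h$ with probability at most $(p\,(c\log s)^{\Delta})^h$.*

**Proposition 3** (the construction of [16, Appendix B]). *For every equality-free $\mathsf{PP}^3$-sentence $\varphi$ over binary symbols, there are a $\mathsf{PP}^3[(0,1)]$-sentence $\psi$ and a map $\mathbb A\mapsto\mathbb B$ such that $\mathbb A\models\varphi$ iff $\mathbb B\models\psi$. If $\mathbb A$ has universe $[n]$, then $\mathbb B$ has $O(n)$ elements and $O(n)$ edges that depend only on $n$. Its other edges are ten for each tuple of $\mathbb A$, determined by that tuple and its relation symbol.*

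## 3 Main Results: Precise Statements and Technical Overview

**Theorem 4** (Dichotomy for parallel work). *Fix $k\ge2$, a relational signature $\mathsf S$, and a class $\mathcal F$ with $\mathsf{PP}^k[\mathsf S]\subseteq\mathcal F\subseteq\mathsf{FO}^k[\mathsf S]$.*

**Tractable cases.** *If $k=2$ or all symbols of $\mathsf S$ are unary, then every sentence of $\mathcal F$ is evaluated by a PRAM in constant time with $O(m\log m)$ work.*

**Hard cases.** *Otherwise, there is a sentence of $\mathsf{PP}^3[\mathsf S]$ such that every PRAM evaluating it in time $o(\log m/\log\log m)$ has work at least $m^{2+1/18}$ for all large $m$.*

| | unary signature | some arity $\ge2$ |
|---|---|---|
| $k=2$ | $O(m)$ (Prop. 8) | $O(m\log m)$ (Prop. 7) |
| $k\ge3$ | $O(m)$ (Prop. 8) | at least $m^{2+1/18}$ (Thm. 5) |

### 3.1 Overview of the hardness results

For $0<\alpha\le1$, let
$$\delta(\alpha)=\frac{\alpha}{18+5\ln(1/\alpha)},\qquad\text{so that }\ \delta(1)=\frac1{18}.$$

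**Theorem 5** (Section 5). *There is a $\mathsf{PP}^3[(0,1)]$-sentence such that every PRAM evaluating it in time $o(\log m/\log\log m)$ has work at least $m^{2+1/18}$ for all large $m$. Circuits of depth $o(\log m/\log\log m)$ need at least as many wires.*

Replacing $E(x,y)$ by $R(x,y,\dots,y)$ gives the hard cases of Theorem 4.

**Theorem 6** (Section 5). *Fix $0<\alpha\le1$. Every PRAM that computes the Boolean product of an $n\times\lceil n^\alpha\rceil$ and an $\lceil n^\alpha\rceil\times n$ matrix in time $o(\log n/\log\log n)$ has work at least $n^{2+\delta(\alpha)}$ for all large $n$. Circuits of depth $o(\log n/\log\log n)$ need at least as many wires.*

Independent random edges do not give hard instances. If pairs $(x,y)$ have many witnesses $z$, sampling finds one. If they have few, then there are only about $n^2$ paths of length two, and these can be listed. We need the relevant pairs to have few witnesses while the number of paths is much larger.

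Take words $x,y\in[Q]^{Qt}$ that agree in exactly $t$ coordinates, which is the expected number. A witness is a partial word with $t$ letters that fits both, so it is unique. However, among all pairs that a given partial word fits, only a fraction of about $e^{-t}$ have no further agreement. Almost all paths are therefore useless.

The useful paths are those whose endpoints differ in every other coordinate. We show that hashing hardly helps with this condition. Two more conditions of the same kind stop a machine from computing the witness from $x$ and $y$ and looking it up.

### 3.2 Overview of the algorithmic bounds

**Proposition 7** (Section 6). *Every $\mathsf{FO}^2$-sentence, over symbols of any arity, can be evaluated in constant time with $O(m\log m)$ work.*

**Proposition 8** (Section 6). *Every first-order sentence over a unary signature can be evaluated in constant time with $O(m)$ work.*

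The two-variable algorithm of [16] evaluates its window modality by comparing two counts. We replace this comparison by a test for closure under a successor function.

## 4 The Agreement Gadget

Fix an integer $Q\ge3$, and let $\eta=1/(Q-1)$ and $\theta=1-\eta$.

### 4.1 Words that differ everywhere

For words $u,u'$ over $[Q]$ of equal length, write $u\mathbin{\#}u'$ if they differ in every coordinate.

**Lemma 9.** *Let $f,g\colon[Q]^r\to[0,1]$, and let $(u,u')$ be uniform among the pairs with $u\mathbin{\#}u'$. Then*
$$\mathbb E[f(u)g(u')]\le(\mathbb Ef\cdot\mathbb Eg)^{\theta}.$$

*Proof.* Let $q=1/\theta$, and take norms with respect to the uniform distribution. We show that all nonnegative $f,g$ satisfy
$$\mathbb E[f(u)g(u')]\le\|f\|_q\|g\|_q.\tag{1}$$
This suffices, because $\|f\|_q\le(\mathbb Ef)^\theta$ when $0\le f\le1$.

First let $r=1$. We may assume $\mathbb Ef=\mathbb Eg=1$. The left side of (1) is then
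$$\frac{Q-\mathbb E[fg]}{Q-1}=1+\eta\,\mathbb E[(1-f)(g-1)].$$

Let $H(a)=a\ln a-a+1\ge0$. We claim that $(1-a)(b-1)\le H(a)+H(b)$ for all $a,b\ge0$. This is clear if $a,b\ge1$. Otherwise, by symmetry, let $a=1-s$ with $0\le s\le1$. The expression $s(b-1)-H(b)$ is largest at $b=e^s$, where it equals
$$e^s-1-s=\sum_{j\ge2}\frac{s^j}{j!}\le\sum_{j\ge2}\frac{s^j}{j(j-1)}=H(1-s).$$
This proves the claim.

The left side of (1) is therefore at most $\exp(\eta\,\mathbb E[f\ln f]+\eta\,\mathbb E[g\ln g])$. Jensen's inequality for the probability density $f$ gives
$$\ln\|f\|_q=\tfrac1q\ln\mathbb E[f\cdot f^{q-1}]\ge\tfrac{q-1}{q}\,\mathbb E[f\ln f]=\eta\,\mathbb E[f\ln f].$$
The same holds for $g$, which proves (1) for $r=1$.

For $r>1$, fix the first letters of $u$ and $u'$ and use induction on the remaining letters. Then apply the case $r=1$ to $a\mapsto\|f(a,\cdot)\|_q$ and $b\mapsto\|g(b,\cdot)\|_q$. ∎

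### 4.2 Compatible triples

Let $t$ be a multiple of an integer $R\ge1$, and let $d=Qt$ and $d'=d-t$. Every word below is divided into $R$ *blocks* of equal length.

A *pattern* is a word in $([Q]\cup\{*\})^d$ with exactly $t/R$ entries from $[Q]$ in each block. Let $\Pi$ be the set of patterns. A pattern $z$ *fits* $x\in[Q]^d$ if $z_i\in\{x_i,*\}$ for all $i$. For $x,y\in[Q]^d$, the word $x\sqcap y$ has entry $x_i$ where $x_i=y_i$, and $*$ elsewhere.

A *side label* is an element of $[Q]^d\times[Q]^{d'}$. A *middle label* is an element of $\Pi\times[Q]^{d'}\times[Q]^{d'}$. Side labels $X=(x,u)$ and $Y=(y,v)$ and a middle label $Z=(z,u',v')$ are *compatible* if

- **(C1)** $x\sqcap y\in\Pi$;
- **(C2)** $z$ fits $x$, and $u\mathbin{\#}u'$;
- **(C3)** $z$ fits $y$, and $v\mathbin{\#}v'$.

Each condition involves two labels and can be checked block by block. Together they force $z=x\sqcap y$. Indeed, every non-star entry of $z$ occurs in $x\sqcap y$, and both words have exactly $t$ such entries.

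Define
$$\sigma=(1-1/Q)^{d'},\qquad\Lambda=Q^{2t}\sigma^{-2},\qquad\pi=\Pr_y[x\sqcap y\in\Pi].$$
The probability $\pi$ does not depend on $x$. For uniform $x$ and $y$, each pattern equals $x\sqcap y$ with probability $Q^{-2t}\sigma$. Also, $t/R$ is the most likely number of agreements in a block. Hence
$$\pi=|\Pi|\,Q^{-2t}\sigma\qquad\text{and}\qquad\pi\ge(d+1)^{-R}.\tag{2}$$
For fixed $X,Y$ and uniform $Z$, it follows that
$$\Pr_Z[(X,Y,Z)\text{ is compatible}]\le\frac{\sigma^2}{|\Pi|}=\frac{\sigma}{\pi\Lambda}.\tag{3}$$

Let $\nu_0$ be the uniform distribution on all triples $(X,Y,Z)$, and let $\mu_0$ be uniform on the compatible ones. A *cylinder* is a set of triples whose membership condition ignores one of the three labels.

The compatible triples form an intersection of three cylinders, and on this set $\mu_0$ exceeds $\nu_0$ by the factor $\Lambda/\sigma$. Up to the exponent $\theta$, two cylinders achieve only the factor $\Lambda$.

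**Lemma 10.** *If $\mathcal C$ is an intersection of two cylinders, then $\mu_0(\mathcal C)\le(\Lambda\,\nu_0(\mathcal C))^\theta$.*

*Proof.* There is a label, which we call the pivot, such that fixing it turns $\mathcal C$ into a product $F\times G$ in the other two labels. Each single label is uniform under $\mu_0$, since all its values have equally many compatible completions. By Jensen's inequality, it suffices to show, for each value of the pivot, that
$$\mu_0(F\times G\mid\text{pivot})\le(\Lambda\,\rho_F\,\rho_G)^\theta,\tag{4}$$
where $\rho_F$ and $\rho_G$ are the densities of $F$ and $G$.

*Pivot $Z$.* Given $Z$, the words $x$ and $y$ are determined by their restrictions $x_*$ and $y_*$ to the $d'$ star coordinates of $z$. These form a uniform pair with $x_*\mathbin{\#}y_*$. Independently, $u$ is uniform subject to $u\mathbin{\#}u'$, and $v$ is uniform subject to $v\mathbin{\#}v'$.

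Let $f(x_*)=\Pr_u[(x,u)\in F]$ and $g(y_*)=\Pr_v[(y,v)\in G]$. The side labels satisfying (C2) have density $Q^{-t}\sigma=\Lambda^{-1/2}$, so $\mathbb Ef\le\Lambda^{1/2}\rho_F$. Likewise, $\mathbb Eg\le\Lambda^{1/2}\rho_G$. Lemma 9 gives (4).

*Pivot $X$.* Here $F$ is a set of side labels and $G$ is a set of middle labels. Given $X$, the following are independent: a uniform $y$ satisfying (C1), a uniform $u'$ with $u\mathbin{\#}u'$, and a uniform pair with $v\mathbin{\#}v'$. The pattern is $z=x\sqcap y$.

Let $f_y(v)=\mathbf 1[(y,v)\in F]$ and $g_z(v')=\Pr_{u'}[(z,u',v')\in G]$. Then $\mathbb E_y[\mathbb Ef_y]\le\rho_F/\pi$, and $\mathbb Eg_z\le|\Pi|\rho_G/\sigma$ for every $z$. Apply Lemma 9 for each $y$, and then Jensen's inequality. This bounds the left side of (4) by
$$\Bigl(\frac{|\Pi|}{\pi\sigma}\,\rho_F\,\rho_G\Bigr)^{\theta},$$
and $|\Pi|/(\pi\sigma)=\Lambda$ by (2).

*Pivot $Y$* is symmetric to pivot $X$. ∎

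## 5 Hardness: From the Agreement Problem to $\mathsf{PP}^3[(0,1)]$

### 5.1 The agreement problem

Fix $0<\alpha\le1$, and set
$$\varepsilon=10^{-3},\qquad Q=\lceil500/\alpha^2\rceil,\qquad R=\lceil6Q\ln(Q+1)\rceil.$$
Given $n$, let $D=\lceil n^\alpha\rceil$. Let $t$ be the least multiple of $R$ with $\Lambda\sigma^{-(1-\varepsilon)}\ge D$.

We have $\sigma=e^{-\gamma t}$, where $\gamma=(Q-1)\ln\frac{Q}{Q-1}$ lies in $[1-1/Q,\,1]$. Thus $t=\Theta(\log n)$, and $t\le\ln n$ for large $n$. Moreover,
$$\frac{D\sigma}{\Lambda}\le\sigma^{\varepsilon}\qquad\text{and}\qquad\frac D\Lambda=\Theta(D^{\tau}),\quad\text{where }\ \tau=\frac{(1-\varepsilon)\gamma}{2\ln Q+(3-\varepsilon)\gamma}.\tag{5}$$
Finally, fix a constant $B$ such that $\sigma^{\varepsilon B}\le n^{-3}$ for large $n$. By (2), $\pi^{-B}=n^{o(1)}$.

An instance consists of the *lists* $\mathcal L=\{\mathsf X,\mathsf Y,\mathsf Z_1,\dots,\mathsf Z_B\}$, which have disjoint sets of *positions*. The lists $\mathsf X$ and $\mathsf Y$ have $n$ positions each, and the entry at each of them is a $B$-tuple of side labels. Each $\mathsf Z_b$ has $D$ positions, and its entries are middle labels.

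The *agreement problem* asks whether there are an entry $(X^1,\dots,X^B)$ of $\mathsf X$ and an entry $(Y^1,\dots,Y^B)$ of $\mathsf Y$ such that, for every $b\in[B]$, some entry $Z$ of $\mathsf Z_b$ makes $(X^b,Y^b,Z)$ compatible.

An encoding of the instances is *local* if it consists of $O(n^2)$ words of $O(\log n)$ bits, each determined by the entries at two fixed positions or fewer.

**Theorem 11.** *There is $\delta'>\delta(\alpha)$ with the following property. Every PRAM that decides the agreement problem from a local encoding in time $o(\log n/\log\log n)$ has work at least $n^{2+\delta'}$ for all large $n$.*

For the proof, fix such a machine. We may assume that its work is at most $n^3$. Let $S$ be its number of operations plus its number of input cells.

### 5.2 Planting a solution

Choose a uniform instance $w$. For each list $s\in\mathcal L$, choose a uniform position $a_s$ of that list and a new entry $\ell_s$. The instance, the positions and the tuple of new entries are independent. We use two distributions, which differ only in the new entries.

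- Under $\nu$, they are uniform and independent.
- Under $\mu$, the triples $(\ell_{\mathsf X}^b,\ell_{\mathsf Y}^b,\ell_{\mathsf Z_b})$ for $b\in[B]$ are independent samples from $\mu_0$.

For $J\subseteq\mathcal L$, let $w^J$ be $w$ with $\ell_s$ placed at $a_s$ for every $s\in J$. The *support* of a quantity $g$ is the set of lists on which the function $J\mapsto g(w^J)$ depends. A subset of $\mathcal L$ is *large* if it meets all three classes $\{\mathsf X\}$, $\{\mathsf Y\}$ and $\{\mathsf Z_1,\dots,\mathsf Z_B\}$. Otherwise it is *small*.

**Lemma 12.** *Under $\mu$, the output has large support with probability $1-o(1)$.*

*Proof.* The instance $w^{\mathcal L}$ is a yes-instance. It suffices to show that $w^J$ is a no-instance with probability $1-o(1)$ when $J$ is $\mathcal L\setminus\{\mathsf X\}$, $\mathcal L\setminus\{\mathsf Y\}$ or $\{\mathsf X,\mathsf Y\}$.

Fix such a $J$, the positions $a_s$, a position $i$ of $\mathsf X$, and a position $j$ of $\mathsf Y$. Let $E_b$ be the event that, in $w^J$, some entry of $\mathsf Z_b$ is compatible with the $b$-th labels at $i$ and $j$. The events $E_1,\dots,E_B$ are independent.

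An entry of $\mathsf Z_b$ that comes from $w$ is uniform and independent of those two labels, so (3) applies to it. If the new entry of $\mathsf Z_b$ is present, then $J$ omits $\mathsf X$ or $\mathsf Y$. The label on the omitted side is then uniform and independent of that entry, so it passes its $\#$-test with probability $\sigma$. By (5),
$$\Pr[E_b]\le\frac{D\sigma}{\pi\Lambda}+\sigma\le\frac{2\sigma^\varepsilon}{\pi}.$$
A union bound over $(i,j)$ gives $n^2(2\sigma^\varepsilon/\pi)^B=o(1)$. ∎

For $G\subseteq\mathcal L$, a *$G$-event* is an event determined by $w$ and by $(a_s,\ell_s)_{s\in G}$.

**Lemma 13.** *Let $G_1$ and $G_2$ be small sets with $G_1\cup G_2=\{\mathsf X,\mathsf Y\}\cup\{\mathsf Z_b:b\in I\}$ and $I\ne\emptyset$. If $\mathcal C$ is the intersection of a $G_1$-event and a $G_2$-event, then*
$$\mu(\mathcal C)\le\bigl(\pi^{-B}\Lambda^{|I|}\,\nu(\mathcal C)\bigr)^\theta.$$

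*Proof.* Condition on $w$, the positions, and the pairs $(\ell^b_{\mathsf X},\ell^b_{\mathsf Y})$ with $b\notin I$. Concatenating the triples with $b\in I$ gives the gadget of Section 4 with parameters $|I|t$ and $|I|R$. Its value of $\Lambda$ is $\Lambda^{|I|}$. Since $G_1$ and $G_2$ are small, $\mathcal C$ is now an intersection of two cylinders, and Lemma 10 applies.

Average over the conditioning using Jensen's inequality. Under $\mu$, each conditioned pair is uniform subject to (C1). The conditioned data therefore have density at most $\pi^{-B}$ relative to $\nu$. ∎

### 5.3 The first large support

A quantity $g$ *uses* a set $G\subseteq\mathcal L$ if the function $J\mapsto g(w^J)$, restricted to $J\subseteq G$, depends on every member of $G$. This is a $G$-event. Every quantity uses its own support, and every quantity uses $\emptyset$.

A *shape* is a tuple $(F_0,F_1,F_2,J_1,J_2)$ of subsets of $\mathcal L$ such that

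- $J_1,J_2\subseteq F_0$;
- $F_0\cup F_1$ and $F_2$ are small;
- $F_0\cup F_1\cup F_2$ is large.

There are $O(1)$ shapes.

Fix an operation $o$ and a shape. States and cell contents below are those just before $o$. Let $g_o$ be the state of the processor that performs $o$. For each cell $c$, define two events.

- $\mathcal A_c$: the state $g_o$ uses $F_0$, the content of the cell that $o$ addresses on $w^{J_1}$ uses $F_1$, and $o$ addresses $c$ on $w^{J_2}$.
- $\mathcal B_c$: the content of $c$ uses $F_2$.

Thus $\mathcal A_c$ is an $(F_0\cup F_1)$-event and $\mathcal B_c$ is an $F_2$-event.

**Lemma 14.** *If the output has large support, then $\mathcal A_c\cap\mathcal B_c$ holds for some operation, some shape and some cell $c$.*

*Proof.* Initially every support has at most two members, since the encoding is local. Let $o$ be the first operation that creates a quantity with large support, and let $F_0$ be the support of $g_o$. Call a cell *visited* if $o$ addresses it on some $w^J$.

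On the inputs $w^J$, the new quantity is determined by $g_o$ and the old contents of the visited cells. This holds for both reads and writes. Hence the union of $F_0$ and the supports of the visited cells is large, although each of these sets is small.

If $F_0$ were empty, only one cell would be visited, and this union would be small. So $F_0$ meets one of the three classes, and at most two visited cells suffice to make the union large.

If one cell $c$ suffices, let $F_2$ be its support and set $F_1=J_1=\emptyset$. Otherwise, take two cells $c_1$ and $c$ that suffice, with supports $F_1$ and $F_2$. In this case $F_0\cup F_1$ is small, because $c_1$ alone does not suffice. The address depends only on $J\cap F_0$, so the chosen cells are addressed on inputs $w^{J_1}$ and $w^{J_2}$ with $J_1,J_2\subseteq F_0$. ∎

For a shape, write $F=F_0\cup F_1\cup F_2=\{\mathsf X,\mathsf Y\}\cup\{\mathsf Z_b:b\in I\}$. Let $M=n^2D^{|I|}$ be the number of position tuples $a=(a_s)_{s\in F}$.

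**Lemma 15.** *Uniformly over all operations and shapes,*
$$\sum_c\nu(\mathcal A_c\cap\mathcal B_c)\le\frac{n^{o(1)}}{M}\qquad\text{and}\qquad\sum_{c,c'}\nu(\mathcal A_c\cap\mathcal B_{c'})\le\frac{S\,n^{o(1)}}{M}.$$

*Proof.* Under $\nu$, we may take $\ell_s$ to be the entry at $a_s$ of a second, independent uniform instance $w'$. Let $W$ contain each position independently with probability $p$, to be chosen below. For $U\subseteq W$, let $w[U]$ agree with $w'$ on $U$ and with $w$ elsewhere. A position of $W$ is *relevant* to a quantity $g$ if $U\mapsto g(w[U])$ depends on it.

*Few positions are relevant.* We can generate $(w,w')$ by drawing two entries for each position, together with a uniform bit that selects the one that goes to $w$. Fix the drawn entries. Each input word then depends on at most two selector bits. By Proposition 1, each bit of each quantity has a circuit over the selector bits of size $n^{O(1)}$ and depth $o(\log n/\log\log n)$. Fixing the selector bits outside $W$ is a $p$-random restriction.

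Proposition 2 therefore gives the bound $(p\lambda)^h$ for some $\lambda=n^{o(1)}$. Take $h=\lceil\sqrt{\log_2n}\,\rceil$ and $p=2^{-Ch}/\lambda$, where $C$ is a constant. Then $p=n^{-o(1)}$ and $(p\lambda)^h\le n^{-C}$. There are $n^{O(1)}$ quantities. Hence, except with probability $n^{-C+O(1)}$, every quantity has at most $L=O(2^h\log n)=n^{o(1)}$ relevant positions. Call such a triple $(w,w',W)$ *good*.

*Reduction to counting.* Each sum in the statement is the expectation of a count $N(w,w',a)\le n^{O(1)}$. Since $W$ is independent of $w$ and $w'$,
$$\mathbb E_\nu[N]=\frac{p^{-|F|}}{M}\;\mathbb E\sum_{a\text{ inside }W}N(w,w',a).$$
For large enough $C$, triples that are not good contribute at most $1$ to the last expectation. It remains to bound the inner sum for a good triple. Note that if $a$ lies inside $W$ and $g$ uses $G\subseteq F$, then $a_s$ is relevant to $g$ for every $s\in G$.

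*The first sum.* There are at most $L^{|F_0|}$ choices for $(a_s)_{s\in F_0}$. Each determines the cells addressed on $w^{J_1}$ and $w^{J_2}$. The contents of these cells leave at most $L^{|F_1|+|F_2|}$ choices for the other positions. The inner sum is $n^{o(1)}$.

*The second sum.* We must also choose $c'$. Since $F_2\neq\emptyset$, the content of $c'$ is not constant on the inputs $w^J$ with $J\subseteq F_2$. So either $c'$ is an input cell, or some operation addresses it on an input $w[U]$ with $|U|\le B+2$. The address of an operation depends on at most $L$ positions of $W$, so it takes at most $(L+1)^{B+2}$ values on such inputs. This leaves $S\,n^{o(1)}$ choices for $c'$. The positions are then counted as before. ∎

*Proof of Theorem 11.* Fix an operation and a shape. Assign the cells independently and uniformly to $S$ buckets. For a bucket $\beta$, let $\mathcal A^\beta$ and $\mathcal B^\beta$ be the unions of the events $\mathcal A_c$ and $\mathcal B_c$, respectively, over its cells. Two distinct cells share a bucket with probability $1/S$. By Lemma 15, some assignment satisfies
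$$\sum_\beta\nu(\mathcal A^\beta\cap\mathcal B^\beta)\le\frac{n^{o(1)}}{M}.$$
Lemma 13 applies to each $\mathcal A^\beta\cap\mathcal B^\beta$. By concavity,
$$\mu\Bigl(\bigcup_c\mathcal A_c\cap\mathcal B_c\Bigr)\le\sum_\beta\mu(\mathcal A^\beta\cap\mathcal B^\beta)\le n^{o(1)}S^{1-\theta}\Bigl(\frac{\Lambda^{|I|}}{n^2D^{|I|}}\Bigr)^{\theta}\le n^{o(1)}S^{\eta}\Bigl(\frac{\Lambda}{n^2D}\Bigr)^{\theta}.$$
The last step uses $\Lambda\le D$, which holds for large $n$ by (5).

Sum this over the at most $S$ operations and the $O(1)$ shapes. Lemmas 12 and 14 give
$$1-o(1)\le n^{o(1)}\,S^{1+\eta}\Bigl(\frac{\Lambda}{n^2D}\Bigr)^{\theta}.$$
Since $\theta/(1+\eta)=1-2/Q$, it follows from (5) that
$$S\ge n^{(2+\alpha\tau)(1-2/Q)-o(1)}.$$

It remains to estimate the exponent. Let $\kappa=15.44+4\ln(1/\alpha)$. From $500/\alpha^2\le Q\le501/\alpha^2$, we get $(1-\varepsilon)\gamma\ge0.997$ and $2\ln Q+3\le\kappa$. Thus $\tau\ge0.997/\kappa$. Also $\alpha\le1/(1+\ln(1/\alpha))\le15.44/\kappa$. Therefore
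$$(2+\alpha\tau)(1-2/Q)\;\ge\;2+0.996\,\alpha\tau-0.008\,\alpha^2\;\ge\;2+\frac{0.869\,\alpha}{\kappa}\;>\;2+\delta(\alpha).$$
Finally, $S\le2PT+O(n^2)$, which proves the theorem. ∎

### 5.4 To Boolean matrix multiplication

*Proof of Theorem 6.* For each $b\in[B]$, form three Boolean matrices that record (C1), (C2) and (C3) for the $b$-th side labels and the list $\mathsf Z_b$. Their dimensions are $n\times n$, $n\times D$ and $D\times n$. Together they form a local encoding.

For each $b$, multiply the last two matrices. The instance is a yes-instance iff some entry equals $1$ in all $B$ products and in all $B$ matrices for (C1). This final test takes constant time and $O(n^2)$ work, so Theorem 11 gives the PRAM bound.

Simulating a circuit costs an additional factor of $O(\log n)$ at most. The gap between $\delta'$ and $\delta(\alpha)$ absorbs it. ∎

### 5.5 To $\mathsf{PP}^3[(0,1)]$

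The matrices just used have too many nonzero entries to serve as a sparse input. We define them inside the query instead.

*Proof of Theorem 5.* Take $\alpha=1$, so that $D=n$. The *$r$-th block of a label* is the tuple of the $r$-th blocks of its words. Let $V$ be the set of all possible blocks of side and middle labels. By the choice of $R$, and since $t\le\ln n$,
$$|V|\le2(Q+1)^{3Qt/R}\le2\sqrt n.$$

Build a structure whose universe consists of the positions and the elements of $V$. It has the following binary relations, for $b\in[B]$ and $r\in[R]$.

- $X_{b,r}$ maps each position of $\mathsf X$ to the $r$-th block of its $b$-th label. $Y_{b,r}$ does the same for $\mathsf Y$.
- $Z_{b,r}$ maps each position of $\mathsf Z_b$ to the $r$-th block of its label.
- $C_1,C_2,C_3\subseteq V^2$ are the one-block versions of (C1), (C2) and (C3). Their arguments come from $(X,Y)$, $(X,Z)$ and $(Z,Y)$, respectively.

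This structure has $O(n)$ elements and $O(n)$ tuples. Define the terms
$$s_{1,b}=\bigcap_{r}\bigl(X_{b,r}\,;C_1\,;Y_{b,r}^{\smile}\bigr),\qquad s_{2,b}=\bigcap_{r}\bigl(X_{b,r}\,;C_2\,;Z_{b,r}^{\smile}\bigr),\qquad s_{3,b}=\bigcap_{r}\bigl(Z_{b,r}\,;C_3\,;Y_{b,r}^{\smile}\bigr).$$
They denote the three matrices of Section 5.4. Hence the fixed $\mathsf{PP}^3$-sentence
$$\varphi\;=\;\exists x\,\exists y.\ \bigwedge_{b=1}^{B}\bigl(s_{1,b}\cap(s_{2,b}\,;s_{3,b})\bigr)(x,y)$$
holds exactly for the yes-instances.

Apply Proposition 3 to obtain a $\mathsf{PP}^3[(0,1)]$-sentence $\psi$ and a directed graph with at most $c_0n$ edges, for a constant $c_0$. The number of edges does not depend on the instance. We can list the edges so that each item depends on the entry at one position at most. The edge list is thus a local encoding.

Given a large $m$, take $n=\lfloor m/c_0\rfloor$ and pad the graph to $m$ edges with disjoint edges on new vertices. The padded graph is homomorphically equivalent to the original, so the truth of $\psi$ is unchanged. Theorem 11 gives work $\Omega(m^{2+\delta'})$ with $\delta'>1/18$. The circuit bound follows as in Section 5.4. ∎

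## 6 Two-Variable and Unary Model Checking in Constant Time

*Proof of Proposition 7.* An atom of an $\mathsf{FO}^2$-sentence defines a unary or binary relation with $O(m)$ tuples. Using one processor per input tuple and per element, record these relations in tables indexed by elements or by pairs. Memory is initially zero, so this takes $O(m)$ work. Also form a list $G$ of length $O(m)$, with blanks and repetitions allowed, that contains every pair satisfying an atom in which both variables occur.

We evaluate the quantified subformulas bottom-up. Each has at most one free variable. After rewriting $\forall$ as $\neg\exists\neg$ and passing to disjunctive normal form, it suffices to treat
$$\exists y.\ U(y)\wedge\chi(x,y),$$
where $U$ is an already computed set and $\chi$ is a Boolean combination of atoms containing both variables.

If $\chi$ is false when all its atoms are false, one parallel pass over $G$ suffices. Otherwise, the relation $K=\{(a,b):\neg\chi(a,b)\}$ is contained in $G$. We must find all $a$ with $\{a\}\times U\subseteq K$. This is the window modality of [16]. The case $U=\emptyset$ is trivial.

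For $U\neq\emptyset$, compute $\min U$ and the successor $b^+$ in $U$ of each non-maximal $b\in U$, as follows. (Successor links are also a basic tool in [12].) Priority writes find the least member of $U$ in every dyadic interval. Each $b$ then inspects the $O(\log n)$ dyadic intervals that partition the range to its right, and a priority write selects the nearest one that meets $U$. This takes constant time and $O(n\log n)$ work.

By induction along $U$, we have $\{a\}\times U\subseteq K$ iff both of the following hold:

- $(a,\min U)\in K$;
- there is no non-maximal $b\in U$ with $(a,b)\in K$ and $(a,b^+)\notin K$.

One processor per element checks the first condition, and one processor per item of $G$ checks the second. ∎

*Proof of Proposition 8.* Let $q$ be the quantifier rank of the sentence. Over a unary signature, its truth depends only on the number of elements of each atomic type, counted up to $q$. Compute the types with $O(m)$ work. Then run $q$ rounds of priority writes, each of which selects one new element of every type that still has one. ∎

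This completes the proof of Theorem 4.

## 7 Further Consequences and Open Problems

### 7.1 Graph homomorphism and the calculus of relations

The sentence of Theorem 5 asks for a homomorphism from a fixed directed graph of treewidth at most $2$. It is also expressible by a fixed primitive positive $\mathrm{CoR}$ term. See [16] for both correspondences.

**Corollary 16.** *There is a directed graph $G$ of treewidth at most $2$ such that deciding whether $G$ maps homomorphically to a given directed graph with $m$ edges needs work $m^{2+1/18}$ in time $o(\log m/\log\log m)$, for all large $m$. The same holds for nonemptiness of a fixed primitive positive $\mathrm{CoR}$ term over one binary relation.*

### 7.2 The time bound

For $\alpha\le0.17$, the restriction on time in Theorem 6 cannot be relaxed to $O(\log n/\log\log n)$. Take a recursive bilinear algorithm obtained from [7] and group its recursion into a large constant number of levels. For any $\epsilon>0$, this gives a constant-depth arithmetic circuit with $n^{2+\epsilon}$ wires over integers of $O(\log n)$ bits. A PRAM adds such integers in $O(\log n/\log\log n)$ time with linear work [6]. So the thin product admits every work exponent above $2$ in time $O(\log n/\log\log n)$, but its exponent stays bounded away from $2$ in any asymptotically smaller time.

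### 7.3 The optimal exponent

Our instances lose most of their hardness because a pattern reveals $t\ln Q$ nats about each endpoint, while (C1) contributes only about $t$ more. A better gadget would improve the exponent.

**Question 1.** Does some $\mathsf{PP}^3$-sentence need $m^{3-o(1)}$ work in constant time? Does some $\mathsf{PP}^3$-sentence need more than $m^{9/4}$?

Our circuit bounds count wires. Our sentence also combines many compositions, so it gives no bound for the single triangle query.

**Question 2.** Does the Boolean product need $n^{2+\Omega(1)}$ gates in $\mathrm{AC}^0$? Does triangle detection on $n$ vertices need $n^{2+\Omega(1)}$ work in constant time?
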